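# Probabilistic feasibility below the 1/ε sample barrier in multi-agent optimization with independent local uncertainties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven optimization; Multi-agent non-convex optimization; Rare events; Statistical learning theory

## Abstract

Distribution-free guarantees for scenario programs need a number of samples at least proportional to $1/\varepsilon$, where $\varepsilon$ is the admitted violation probability. In this paper, we show that a multi-agent system can overcome this barrier. We consider constraints that couple agents whose uncertainties are independent, have known ranges, and are otherwise known only through private samples. We enforce the constraints on recombinations of the samples, while letting any $r$ agents take arbitrary values in their ranges. If the constraints are affine in the continuous variables, or have finite VC-dimension, then a number of samples per agent of order $\varepsilon^{-1/(r+1)}\ln(1/\varepsilon)$ certifies every feasible solution of the resulting mixed-integer program. The bounds are explicit. They involve the complexity of the decision but not otherwise the number of agents, and the constraints may depend on the uncertainty in any measurable way. For fixed $r$, we prove a matching lower bound. For a scalar threshold decision and $N\ge r+1$ samples per agent, the worst-case expected violation is exactly $(N+1)^{-(r+1)}$. For additive coupling constraints, the program keeps its multi-agent structure and no dataset has to be shared.

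## 1. Introduction

This paper is concerned with systems in which many agents share a resource or a network, and the shared limits must be respected with very high probability. An example is a distribution grid serving a population of prosumers. The decisions are partly discrete, so that often only a suboptimal solution can be computed. Each agent is affected by its own uncertainty, of which it holds a modest number of private observations.

The data-driven approach enforces the constraints on the observed scenarios. For convex programs, the violation probability of the optimizer is characterized in Calafiore and Campi (2005) and Campi and Garatti (2008). Calafiore (2026) gives sharp results for more general decision rules. Statistical learning theory provides guarantees for all feasible solutions (Alamo, Tempo, & Camacho, 2009), which is what mixed-integer problems call for.

Manieri, Falsone, and Prandini (2023), our starting point, extend the latter guarantees to agents with private datasets. In their model, the local constraints are uncertain and the coupling constraints are deterministic. They also consider independent local uncertainties, and observe that the private samples can then be stacked into a common dataset, to which Falsone, Molinari, and Prandini (2020) applies. Garatti et al. (2026) obtain sharper certificates for private datasets, including some that are uniform in the number of agents.

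All these results need at least about $\ln(1/\beta)/\varepsilon$ samples to certify a violation level $\varepsilon$ with confidence $1-\beta$. The reason is that an event of probability $\varepsilon$ is absent from $N$ scenarios with probability $(1-\varepsilon)^N$. For $\varepsilon=\beta=10^{-6}$, each agent needs more than ten million observations.

The usual remedies rely on information about the distribution. Nemirovski and Shapiro (2006) sample from an amplified law with concentration properties. Barrera et al. (2016) use importance sampling. Choi et al. (2024) rescale the constraints under assumptions on the tails. The budget of uncertainty of Bertsimas and Sim (2004) needs no samples, but its guarantee concerns rows that are linear in independent and symmetric perturbations.

We show that independence and knowledge of the ranges are enough. We recombine the samples of different agents, and require the constraints to hold also when any $r$ agents behave arbitrarily within their ranges. The results are as follows.

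* For constraints that are affine in the continuous variables (Theorem 1) or have finite VC-dimension (Theorem 2), the factor $1/\varepsilon$ in the sample size becomes $\varepsilon^{-1/(r+1)}$. With $r$ of order $\ln(1/\varepsilon)$, this factor is a constant. The guarantee covers every feasible solution. No additivity, monotonicity or continuity in the uncertainty is assumed.
* For a scalar threshold decision and $N\ge r+1$, the worst-case expected violation equals $(N+1)^{-(r+1)}$ (Theorem 3).
* For fixed $r$, the sample size has the optimal order (Theorem 4). On a basic capacity problem, no other data-driven rule attains a better exponent with the same reserve (Proposition 2).

The number $m$ of agents does not appear in these bounds. This does not follow from counting exceedances. When $m$ is much larger than $N$, a new realization typically has about $m/N$ agents outside the range of their samples, which can be far more than $r$.

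Our tools have the following origins. Lemma 1 is a version, for sets that are not products, of the inequality on control by several points in Talagrand (1995, Theorem 3.1.1), and its proof follows his induction. Lemma 2 is an explicit form of a construction from computational geometry (Clarkson, 1987), used for halfspaces by Braverman, Kol, Moran, and Saxena (2021). Theorem 3 rests on the Erdős–Ko–Rado theorem for sequences. Recombined samples are used in learning theory by Guo, Huang, Tang, and Zhang (2021). Certifying a redundant system from tests on its binary components goes back to Buehler (1957).

Section 2 formulates the problem. Section 3 derives the guarantees. Section 4 compares them with lower bounds and with the stacked dataset, and Section 5 concludes.

*Notation.* Vector inequalities hold componentwise. Sets and functions in the problem data are Borel, and probability measures are completed. A property holds *with confidence* $1-\beta$ if it holds on an event, concerning the data, of probability at least $1-\beta$. Throughout, $\varepsilon,\beta\in(0,1)$, $r\ge0$ is an integer, and
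$$t=r+1 .$$

## 2. Problem setting and data-driven formulation

Consider $m$ agents with overall decision $x=(x_c,x_d)\in\mathbb R^n\times\Xi$, where $\Xi$ is a finite set of $k_d$ discrete configurations. The decision may be common to the agents or be a list of local decisions. Agent $i$ is affected by a parameter $\delta_i$, with unknown law $\mathbb P_i$, that takes values in a known subset $\Delta_i$ of a Euclidean space. The set $\Delta_i$ may be larger than the support of $\mathbb P_i$. We write $\delta=(\delta_1,\dots,\delta_m)\in\Delta=\Delta_1\times\dots\times\Delta_m$.

**Assumption 1.** The law of $\delta$ is $\mathbb P=\mathbb P_1\otimes\dots\otimes\mathbb P_m$. Agent $i$ holds a list $\mathcal D_i$ of $N$ samples from $\mathbb P_i$, and all the samples are independent.

The agents are coupled by $k$ uncertain constraints $g(x,\delta)\le0$. The violation set and the violation probability of $x$ are
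$$A_x=\{\delta\in\Delta:\ g(x,\delta)\not\le0\},\qquad V(x)=\mathbb P(A_x).$$
We look for decisions with $V(x)\le\varepsilon$.

Given lists $B=(B_1,\dots,B_m)$, where $B_i$ has entries in $\Delta_i$, define
$$\rho(\delta,B)=\#\{i:\ \delta_i\notin B_i\},\qquad U_r(B)=\{\delta\in\Delta:\ \rho(\delta,B)\le r\}.$$
Thus $U_0(B)$ consists of all recombinations of the lists, and in $U_r(B)$ up to $r$ agents are free. We call $r$ the *contingency budget*.

Choose positive integers $q$ and $K$ with $qK\le N$. Each agent forms $K$ disjoint groups of $q$ samples, without looking at their values. The $j$th groups of all agents form the *block* $B^j$. The data-based program is
$$\min_{x\in X}\ J(x)\tag{1a}$$
$$\text{subject to: } g(x,\delta)\le0,\quad \delta\in U_r(B^j),\ j=1,\dots,K.\tag{1b}$$

Our guarantees hold for every $x$ satisfying (1b). The cost $J$, the set $X$ and the solver are therefore arbitrary, and may depend on the data. In particular, $X$ may include the sampled local constraints of Manieri et al. (2023), which retain their own guarantees.

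For $q=1$ and $r=0$, (1) is the scenario program on the stacked dataset. At the other extreme is *full recombination*,
$$g(x,\delta)\le0,\quad\delta\in U_r(\mathcal D),\qquad \mathcal D=(\mathcal D_1,\dots,\mathcal D_m).\tag{2}$$
Since (2) implies (1b) for every choice of blocks, it inherits all the guarantees for (1b).

The sets $U_r(B)$ need not be enumerated when the coupling is additive. For $1\le r\le m$, a row $\sum_i g_i(x,\delta_i)\le0$ holds on $U_r(B)$ if and only if there are $\tau\ge0$ and $s_1,\dots,s_m$ such that
$$s_i\ge\max_{\delta_i\in B_i}g_i(x,\delta_i),\qquad s_i+\tau\ge\sup_{\delta_i\in\Delta_i}g_i(x,\delta_i),\qquad r\tau+\sum_i s_i\le0.\tag{3}$$
This is the reformulation of Bertsimas and Sim (2004). Sufficiency follows by summation. For necessity, take $\tau$ equal to the $r$th largest gap between the supremum and the maximum in (3), and take the smallest admissible $s_i$.

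The samples of agent $i$ enter only its own inequalities in (3). If $g_i$ is affine in each argument and $\Delta_i$ is a polytope, (3) is a finite linear system. For non-additive couplings, (1b) is a robust constraint that may be hard to handle numerically.

## 3. Probabilistic feasibility guarantees

We first study a single decision in Section 3.1, and then all feasible decisions in Section 3.2. Three further cases follow.

### 3.1. Guarantees for a single decision

Let $\mathbb Q=\mathbb P_1^q\otimes\dots\otimes\mathbb P_m^q$ be the law of a block.

**Lemma 1.** *Let $A\subseteq\Delta$ and a set $\mathcal B$ of blocks be measurable. If $\rho(\delta,B)\ge s$ for all $\delta\in A$ and $B\in\mathcal B$, then*
$$\mathbb P(A)\,\mathbb Q(\mathcal B)\le q^{-s}.$$

**Proof.** By inner regularity, we may assume that $\mathcal B$ is compact and nonempty. The function $\rho(\delta,\mathcal B)=\min_{B\in\mathcal B}\rho(\delta,B)$ is then lower semicontinuous. It suffices to prove
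$$\mathbb Q(\mathcal B)\int q^{\rho(\delta,\mathcal B)}\,d\mathbb P(\delta)\le1.\tag{4}$$

We use induction on $m$, the case $m=0$ being trivial. Let primes refer to the first $m-1$ agents, and define
$$u(a)=\int q^{\rho((\delta',a),\mathcal B)}\,d\mathbb P'(\delta'),\qquad a\in\Delta_m .$$
Changing one coordinate changes $\rho$ by at most one. Hence the ratio of any two values of $u$ is at most $q$.

For a list $B_m$, let $\mathcal B(B_m)=\{B':(B',B_m)\in\mathcal B\}$. If this section is nonempty and $a\in B_m$, then $\rho((\delta',a),\mathcal B)\le\rho(\delta',\mathcal B(B_m))$. The induction hypothesis gives
$$\mathbb Q'(\mathcal B(B_m))\le\frac1{\max_{a\in B_m}u(a)},$$
and this also holds for an empty section. Integrating over $B_m$, the left-hand side of (4) is at most
$$\mathbb E\left[\frac{u_0}{\max\{u_1,\dots,u_q\}}\right],\tag{5}$$
where $u_0,\dots,u_q$ are independent copies of $u(\delta_m)$.

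By symmetry, (5) is the expectation of
$$\frac1{q+1}\sum_{l=0}^q\frac{u_l}{\max_{j\ne l}u_j}.$$
Let $z\in[1,q]$ be the ratio of the largest to the second largest of the $u_l$. One term of the sum equals $z$, and each of the others is at most $1/z$. Finally, $z+q/z\le q+1$, because $(z-1)(z-q)\le0$. Thus (5) is at most one. □

Take $\mathcal B$ to be the set of blocks for which $U_r(B)$ misses a Borel set $A$ of positive probability. Its complement is a projection of a Borel set, so $\mathcal B$ is measurable. Lemma 1 with $s=t$ and the independence of the blocks give
$$\Pr\{U_r(B^j)\cap A=\emptyset,\ j=1,\dots,K\}\le\big(q^{\,t}\,\mathbb P(A)\big)^{-K}.\tag{6}$$
So a block of $q$ samples per agent is likely to detect any given event whose probability is well above $q^{-t}$.

### 3.2. Guarantees for all feasible decisions

**Assumption 2.** The constraints are affine in the continuous variables: $g(x,\delta)=G(x_d,\delta)x_c-b(x_d,\delta)$. The dependence on $(x_d,\delta)$ is arbitrary.

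To pass from one decision to all of them, approximating the sets $A_x$ in probability is not enough by itself. Indeed, $U_r(B)$ may have probability zero, and may meet an approximation of $A_x$ without meeting $A_x$. We therefore approximate from the inside. Put
$$w=\frac{k(n+1)^2}{\varepsilon}.$$

**Lemma 2.** *Let Assumption 2 hold with $n\ge1$, and fix $x_d$. There is a family of at most $(124\,w\ln w)^{n+1}$ Borel sets, each of probability at least $\varepsilon/2$, such that every $A_{(x_c,x_d)}$ of probability greater than $\varepsilon$ contains one of them. The family does not depend on the data.*

**Proof.** Let $p=n+1$, and note that $w\ge4$. Regard each row of $g$ as a linear form on $\mathbb R^p$, evaluated at $(x_c,1)$. For a list $Y$ of at most $p$ vectors in $\mathbb R^p$, define two sets:

* $C_Y$ is the set of $\delta$ for which some row is positive at one vector of $Y$ and negative at another;
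* $A_Y$ is the set of $\delta$ for which some row is nonnegative at all the vectors of $Y$ and positive at one of them.

If $(x_c,1)$ is a combination of the vectors of $Y$ with strictly positive coefficients, then
$$A_Y\subseteq A_x\subseteq A_Y\cup C_Y.\tag{7}$$

We first construct a net for the sets $C_Y$. Any $s$ linear forms on $\mathbb R^p$ have at most $\sum_{j\le p}2^j\binom sj\le(2s+1)^p$ sign vectors. Hence the sets $C_Y$ have at most $\Pi=(4kM+1)^{p^2}$ traces on $2M$ points. For $M\ge16/\varepsilon$, the probability that $M$ independent draws from $\mathbb P$ miss some member of probability greater than $\varepsilon/2$ is at most $2\Pi\,2^{-\varepsilon M/4}$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

Take $M=\lceil30p^2\varepsilon^{-1}\ln w\rceil$ and $s=kM+p$. Then $s\le31w\ln w$, and
$$2\Pi\,2^{-\varepsilon M/4}\le2\,(124\,w^{-4}\ln w)^{p^2}\le2\,(0.68)^4<1 .$$
We can thus fix $M$ points of $\Delta$ that meet every $C_Y$ of probability greater than $\varepsilon/2$.

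The rows at these $M$ points and the $p$ coordinate forms define at most $s$ hyperplanes. They divide $\mathbb R^p$ into a fan of pointed polyhedral cones. Choose a vector $y_F$ in the relative interior of each nonzero cone $F$. By barycentric subdivision, every nonzero vector is a strictly positive combination of a list $Y=(y_{F_1},\dots,y_{F_j})$, for some chain $F_1\subsetneq\dots\subsetneq F_j$.

Such a list lies in $F_j$, where no row of the $M$ points takes both a positive and a negative value. Hence $C_Y$ misses the $M$ points, and $\mathbb P(C_Y)\le\varepsilon/2$. By (7), the sets $A_Y$ that come from chains and have probability at least $\varepsilon/2$ form the required family.

It remains to count the chains. In a maximal chain $F_1\subsetneq\dots\subsetneq F_p$, the span of $F_j$ is the intersection of the span of $F_{j+1}$ with one of the hyperplanes. This leaves at most $s^{p-1}$ choices for the spans. Given the spans, there are two choices for $F_1$, and two for each $F_{j+1}$ once $F_j$ is known. Every chain is one of the $2^p$ subchains of a maximal one. The total is at most $4^ps^{p-1}\le(124w\ln w)^p$. □

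We can now state the main result. Define
$$\Lambda=(n+1)\ln(124\,w\ln w)+\ln k_d+\ln\frac1\beta .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $n\ge1$. If*
$$K\,\ln\frac{\varepsilon\,q^{\,r+1}}2\ \ge\ \Lambda,\tag{8}$$
*then, with confidence $1-\beta$, every $x$ satisfying (1b) has $V(x)\le\varepsilon$. In particular, it suffices that*
$$N\ \ge\ qK,\qquad q=\left\lceil e\left(\frac2\varepsilon\right)^{\frac1{r+1}}\right\rceil,\qquad K=\left\lceil\frac{\Lambda}{r+1}\right\rceil.\tag{9}$$
*For $n=0$, the conclusion holds if $K\ln(\varepsilon q^{r+1})\ge\ln(k_d/\beta)$.*

**Proof.** Suppose that $x$ satisfies (1b) and $V(x)>\varepsilon$. Then all the sets $U_r(B^j)$ miss $A_x$. They therefore miss one of the sets that Lemma 2 provides for $x_d$. By (6), this has probability at most $(\varepsilon q^t/2)^{-K}$ for each such set. There are at most $k_d(124w\ln w)^{n+1}=\beta e^{\Lambda}$ of them, so (8) gives the claim.

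With the choice (9), $\ln(\varepsilon q^t/2)\ge t$, and (8) holds. For $n=0$, apply (6) directly to the at most $k_d$ sets $A_x$ of probability greater than $\varepsilon$. □

The theorem also tolerates bounded dependence. Suppose that the datasets are collected independently, and that the true joint law is at most $C$ times the product of its marginals. Applying the theorem at level $\varepsilon/C$ then certifies level $\varepsilon$ for the true law. Up to rounding, this multiplies $q$ by $C^{1/(r+1)}$, and it changes $\Lambda$ only inside the logarithm.

### 3.3. Nonlinear constraints case

The same exponent holds for every class of finite VC-dimension. This includes constraints that are polynomial in $x_c$ (Alamo et al., 2009, Lemma 2). In place of inner approximations, we apply Lemma 1 to all the blocks at once.

**Theorem 2.** *Let Assumption 1 hold. Suppose that, for each $x_d$, the class $\{A_{(x_c,x_d)}:x_c\in\mathbb R^n\}$ has VC-dimension at most $d\ge1$. If*
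$$q\ge e\,\varepsilon^{-\frac1{r+1}},\qquad K\ge23d+\frac{4d\ln(1/\varepsilon)+2\ln(k_d/\beta)}{r+1},\tag{10}$$
*then, with confidence $1-\beta$, every $x$ satisfying (1b) has $V(x)\le\varepsilon$.*

**Proof.** Fix $x_d$, and put $\kappa=K/d$ and $\eta=1/(400\kappa^3)$. By Haussler (1995), a subfamily of the class whose pairwise symmetric differences have probability greater than $\gamma$ has at most $e(d+1)(2e/\gamma)^d$ members. Among the sets $A_x$ with $V(x)>\varepsilon$, take a maximal such subfamily for $\gamma=\eta\varepsilon$, and call its members *centers*. Their number $L$ satisfies
$$2L\le(3200\,e^2\kappa^3/\varepsilon)^d.\tag{11}$$

For a center $A$, let $X_A$ be the set of decisions with the given $x_d$ and with $\mathbb P(A\setminus A_x)\le\eta\varepsilon$. Every decision with this $x_d$ and $V(x)>\varepsilon$ belongs to some $X_A$. Fix a center $A$, and let $\mu=\mathbb P(\cdot\mid A)$. For $x\in X_A$ we have $\mu(A\setminus A_x)\le\eta$.

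Call $(y^1,\dots,y^K)\in A^K$ *good* if, for every $x\in X_A$, fewer than $2d$ of its entries lie outside $A_x$. Let $\pi$ be the $\mu^K$-probability of not being good. We claim that $\pi\le1/2$.

Draw $\lfloor K/\eta\rfloor$ further points from $\mu$, for a total of $T\in[K/\eta,\,2K/\eta]$ points. By Markov's inequality, a given set $A\setminus A_x$ contains at most $2K$ of the new points with probability at least $1/2$. So, with probability at least $\pi/2$, some such set contains at least $2d$ of the first $K$ points and at most $3K$ of all $T$ points.

Now permute the $T$ points at random. For a fixed trace of size at most $3K$, the probability that it occupies at least $2d$ of the first $K$ positions is at most $\binom K{2d}(3K/T)^{2d}$. By Sauer's lemma there are at most $(eT/d)^d$ traces. Therefore
$$\frac\pi2\le\left(\frac{2e\kappa}\eta\right)^d\left(\frac{3e\eta\kappa}2\right)^{2d}=(4.5\,e^3\eta\kappa^3)^d\le\frac14,$$
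which proves the claim. The good tuples thus have $\mathbb P^K$-probability at least $\varepsilon^K/2$.

Suppose that some $x\in X_A$ satisfies (1b). Then $\rho(y,B^j)\ge t$ for all $y\in A_x$ and all $j$. Every good tuple consequently satisfies
$$\sum_{j=1}^K\rho(y^j,B^j)\ge t(K-2d).$$
View $(B^1,\dots,B^K)$ as a single block for $Km$ independent agents. Apply Lemma 1 to a Borel set of good tuples of probability at least $\varepsilon^K/2$, and to the blocks at distance at least $t(K-2d)$ from all of them. Since $q^t\ge e^t/\varepsilon$, the probability that some $x\in X_A$ satisfies (1b) is at most
$$2\varepsilon^{-K}q^{-t(K-2d)}\le2\varepsilon^{-2d}e^{-t(K-2d)} .$$

Sum over the centers and over $x_d$. We use (11), together with $\ln(3200e^2)<10.1$ and $3\ln\kappa\le\kappa/4+4.5$. The logarithm of the sum is at most
$$\ln k_d+3d\ln\frac1\varepsilon+15d+\frac K4-t(K-2d)\ \le\ \ln k_d+3d\ln\frac1\varepsilon-t\left(\frac{3K}4-17d\right).$$
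By (10), this is at most $\ln\beta$. □

### 3.4. Scalar decision case

Suppose that a capacity $x$ must satisfy $f(\delta)\le x$, where $f$ is any real Borel function. Full recombination gives
$$\hat x=\sup\{f(\delta):\ \delta\in U_r(\mathcal D)\}.$$
In this case the worst-case expected violation can be found exactly.

**Theorem 3.** *Under Assumption 1, if $N\ge r+1$, then*
$$\mathbb E\,V(\hat x)\le(N+1)^{-(r+1)}.$$
*The right-hand side is the supremum of the left-hand side over $m$, $f$ and the local laws.*

**Proof.** If $m<t$, then $U_r(\mathcal D)=\Delta$ and $V(\hat x)=0$. Let $m\ge t$. We use the following result of Ahlswede and Khachatrian (1998) and Frankl and Tokushige (1999). If $s\ge t+1$, a subset of $\{1,\dots,s\}^m$ in which any two elements agree in at least $t$ positions has at most $s^{m-t}$ elements.

Draw $N+1$ samples for each agent. An index vector $c\in\{1,\dots,N+1\}^m$ selects one sample per agent. These form a realization $\delta^c$, and the remaining samples form datasets $\mathcal D^{-c}$. Call $c$ *bad* if $f(\delta^c)$ exceeds the supremum of $f$ on $U_r(\mathcal D^{-c})$. Each $c$ is bad with probability $\mathbb E V(\hat x)$.

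If $c$ and $c'$ agree in at most $r$ positions, then $\delta^{c'}\in U_r(\mathcal D^{-c})$ and $\delta^c\in U_r(\mathcal D^{-c'})$. They cannot both be bad, since this would give $f(\delta^c)>f(\delta^{c'})>f(\delta^c)$. Hence any two bad vectors agree in at least $t$ positions. Their fraction is therefore at most $(N+1)^{-t}$, and taking expectations proves the bound.

For sharpness, let the $\delta_i$ be uniform on $\Delta_i=[0,1]$, and let $f(\delta)$ be the $t$th largest coordinate. Then $\hat x$ is the largest of the $mN$ samples. A new realization violates the constraint exactly when it supplies the $t$ largest of all $m(N+1)$ numbers. This has probability $\binom mt/\binom{m(N+1)}t$, which tends to $(N+1)^{-t}$ as $m\to\infty$. □

For example, $99$ samples per agent and $r=2$ give an expected violation of at most $10^{-6}$, for any $f$ and any number of agents.

### 3.5. Fractional block case

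Recombination has a cost: in an additive row, every agent contributes its largest value in the block. This cost can be reduced by recombining only a few agents. For $\alpha\in(0,1]$, a *fractional block* of size $q=1+\alpha$ contains one sample from each agent and, independently with probability $\alpha$, a second one. Then $2K$ samples per agent suffice to form $K$ independent blocks.

**Proposition 1.** *Under the assumptions of Theorem 1, condition (8) gives the same guarantee for fractional blocks.*

**Proof.** Only Lemma 1 needs to be checked. Its induction is unchanged, except that (5) becomes
$$(1-\alpha)\,\mathbb E\frac{u_0}{u_1}+\alpha\,\mathbb E\frac{u_0}{\max\{u_1,u_2\}} .$$
Let $a\ge b\ge c$ be the ordered values of $u_0,u_1,u_2$. Put $z=a/c\le1+\alpha$ and $\phi(y)=y+1/y-2$. The function $s\mapsto\phi(e^s)$ is convex, nonnegative and zero at the origin, so $\phi(a/b)+\phi(b/c)\le\phi(z)$.

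Averaged over permutations, the two ratios become
$$1+\frac{\phi(a/b)+\phi(b/c)+\phi(z)}6\le1+\frac{\phi(z)}3$$
and
$$\frac{a/b+b/a+c/a}3\le1+\frac{\phi(z)-(1-1/z)}3 .$$
Their weighted sum is at most $1+(z-1)(z-1-\alpha)/(3z)\le1$. □

To quantify the resulting margin, put $\ell=\ln(2e/\varepsilon)$ and suppose that $m\ge\ell$. Choose
$$\alpha=\sqrt{\ell/m},\qquad t=\lceil\ell/\ln(1+\alpha)\rceil,\qquad K=\lceil\Lambda\rceil,$$
so that (8) holds. Fix a decision at which each row is a constant plus a sum of $m$ local terms with values in $[0,1]$.

Taking the larger of two samples raises the mean of a term by $\int_0^1F(1-F)\le1/4$, where $F$ is its distribution function. The free agents add at most $r\le\sqrt{m\ell}/\ln2$. By Hoeffding's inequality, the decision satisfies (1b) with probability at least $1-\beta$ if each row has a mean slack of
$$1.7\sqrt{m\ell}+\sqrt{\tfrac m2\ln(kK/\beta)} .$$
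A slack of order $\sqrt{m\ln(1/\varepsilon)}$ is needed for a large sum of fair coins even when the law is known.

## 4. Comparison with lower bounds and with the stacked dataset case

We first show that the sample sizes above cannot be substantially reduced. The lower bound concerns full recombination, and hence applies to every choice of blocks.

**Theorem 4.** *Let $m\ge t$, $\varepsilon\le64^{-t}$ and $\beta\le1/2$. Suppose that $N$ has the following property: for every problem satisfying Assumptions 1 and 2 with $k=1$ and the given $m,n,k_d$, with confidence $1-\beta$ all solutions of (2) have $V(x)\le\varepsilon$. Then*
$$N\ge\frac{\varepsilon^{-1/t}}t\,\max\left\{\frac{63}{64}\ln\frac{k_d}{2\beta},\ \ \left\lfloor\frac{n-1}2\right\rfloor\frac{\ln(1/\varepsilon)}{8t}\right\}.$$

**Proof.** Put $p_0=\varepsilon^{1/t}\le1/64$. Both constructions involve only the first $t$ agents. At any point of $U_r(\mathcal D)$, at least one of them takes a sampled value.

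For the first term, let $\delta_i$ consist of independent Bernoulli variables $\delta_{i,\xi}$, $\xi\in\Xi$, with parameter $p>p_0$. Impose $\sum_{i\le t}\delta_{i,x_d}\le r$. Every decision has violation probability $p^t>\varepsilon$.

The decisions with $x_d=\xi$ satisfy (2) if all $tN$ observations of the variables $\delta_{i,\xi}$ are zero. These $k_d$ events are independent. If $k_d(1-p)^{tN}\ge2\beta$, one of them occurs with probability at least $1-e^{-2\beta}>\beta$, contrary to the hypothesis. Letting $p\downarrow p_0$ gives
$$\ln\frac{k_d}{2\beta}\le tN\ln\frac1{1-p_0}\le\frac{64}{63}\,tNp_0 .$$

For the second term, we may assume that $h=\lfloor(n-1)/2\rfloor\ge1$. Let $L=\lceil h/p_0\rceil-1$, so that $h/(2p_0)\le L<h/p_0$. Let each $\delta_i$ be uniform on $\Delta_i=\{1,\dots,L\}$. Impose $\sum_{i\le t}P_x(\delta_i)\le r$, where $P_x$ is the polynomial of degree less than $n$ with coefficient vector $x_c$.

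Suppose that a set $E$ of $h$ values is absent from all $tN$ samples. Choose
$$P_x(y)=1-\prod_{a\in E}(y-a)^2 .$$
This polynomial equals one on $E$ and is nonpositive at all other integers. Hence $x$ satisfies (2), while $V(x)=(h/L)^t>\varepsilon$.

Let $Z$ be the number of absent values. If $tN\le h\ln(1/p_0)/(8p_0)$, then
$$\mathbb EZ=L(1-1/L)^{tN}\ge Le^{-2tN/L}\ge L\sqrt{p_0}\ge4h .$$
The indicators of absence are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr\{Z<h\}\le16/(9\,\mathbb EZ)\le4/9$. The guarantee then fails with probability at least $5/9>\beta$. □

For one affine row, the VC-dimension is at most $n+1$. Theorems 2 and 4 therefore determine the sample complexity of certifying all solutions of (2). For fixed $r$, with $k=1$, $m\ge r+1$, $n\ge3$, $\beta\le1/4$ and $\varepsilon\le64^{-(r+1)}$, it is
$$\Theta\!\left(\varepsilon^{-\frac1{r+1}}\Big(n\ln\frac1\varepsilon+\ln k_d+\ln\frac1\beta\Big)\right),$$
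with constants that depend only on $r$.

One may ask whether another method could obtain these rates without a contingency reserve. Consider sizing a capacity for $f(\delta)=\sum_i\delta_i$, with $\Delta_i=\{0,1\}$. On all-zero data, (2) returns the capacity $r$.

**Proposition 2.** *Let $m\ge t$. Consider any rule that maps the pooled data to a capacity $\hat x$ and, for every product law on $\{0,1\}^m$, ensures $V(\hat x)\le\varepsilon$ with confidence $1-\beta$. If it returns $\hat x<r+1$ on all-zero data, then*
$$N\ge\frac{\varepsilon^{-1/t}-1}t\,\ln\frac1\beta .$$

**Proof.** Let the first $t$ agents be Bernoulli with parameter $p>\varepsilon^{1/t}$, and let the others be zero. On all-zero data, $V(\hat x)\ge p^t>\varepsilon$. Hence $(1-p)^{tN}\le\beta$. Let $p\downarrow\varepsilon^{1/t}$ and use $-\ln(1-p)\le p/(1-p)$. □

It is also natural to ask whether, for convex programs, the number of variables can replace the complexity terms of Theorems 1 and 2. It cannot, even for the optimizer.

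**Proposition 3.** *For all $m$ and $N$, there are convex programs in two variables whose optimizer under (2), with $r=0$, has expected violation arbitrarily close to $1-(N/(N+1))^m$.*

**Proof.** Let each $\delta_i$ be uniform on $\Delta_i=\{1,\dots,L\}$. Assign distinct numbers $\theta_a$ to the vectors $a\in\Delta$, increasing along the componentwise order, and put $z_a=(\theta_a,\theta_a^2)$. Minimize the first coordinate of $x$ subject to $x\in\operatorname{conv}\{z_a:a\ge\delta\}$.

Let $a^\star$ be the vector of the agents' sample maxima. The point $z_{a^\star}$ satisfies all the recombined constraints. It is the unique minimizer for the constraint $\delta=a^\star$, which is one of them, and so it is the optimizer. The points $z_a$ are in strictly convex position, so $z_{a^\star}$ satisfies a new constraint exactly when $\delta\le a^\star$. As $L\to\infty$, the probability of this event tends to $(N/(N+1))^m$. □

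On the stacked dataset, with a lexicographic tie-break, the same programs have expected violation at most $2/(N+1)$ (Calafiore & Campi, 2005). Guarantees based on the number of variables therefore do not carry over to recombined scenarios.

We close with a numerical comparison. Take
$$n=10,\quad k=15,\quad k_d=2^5,\quad \varepsilon=\beta=10^{-6},$$
for which $\Lambda\approx338.5$. On the stacked dataset, the bound of Falsone et al. (2020), recalled in Manieri et al. (2023, Eq. (32)), asks for $1.3\cdot10^{10}$ samples per agent. No distribution-free analysis of the stacked program can go below about $1.38\cdot10^7$. The values given by (9), for any number of agents, are as follows.

| Budget $r$ | Block size $q$ | Blocks $K$ | Samples per agent |
|---|---|---|---|
| 0 | 5,436,564 | 339 | $1.8\cdot10^9$ |
| 1 | 3,845 | 170 | 653,650 |
| 2 | 343 | 113 | 38,759 |
| 4 | 50 | 68 | 3,400 |
| 9 | 12 | 34 | 408 |
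| 19 | 6 | 17 | 102 |

The saving is paid for by a smaller feasible set. If $r$ agents can by themselves break a constraint at every decision, then (1) is infeasible. The method is meant for systems in which each agent has limited influence.

If every agent has its own $\bar n\ge1$ continuous variables and $\bar k_d$ discrete configurations, then $n=m\bar n$ and $k_d=\bar k_d^{\,m}$, so that $\Lambda$ grows with $m$. Suppose that $t$ is a fixed fraction of $m$, with $t\ge\ln(2/\varepsilon)$. Then (9) gives $q\le8$ and
$$N=O\!\left(\bar n\ln\frac{m\bar nk}\varepsilon+\ln\bar k_d+\frac1m\ln\frac1\beta\right),$$
with a constant that depends only on that fraction. The local sample size is then logarithmic in both $m$ and $1/\varepsilon$.

## 5. Conclusions

When the local uncertainties are independent and have known ranges, recombining private samples and allowing for $r$ contingencies replaces the factor $1/\varepsilon$ in the sample size by $\varepsilon^{-1/(r+1)}$. For affine constraints, and more generally for finite VC-dimension, the guarantee covers all feasible solutions of a mixed-integer problem with uncertain coupling constraints. It can therefore be combined with any centralized or distributed solver. The order of the sample size is optimal for each fixed $r$.

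When $r$ grows, the upper and lower bounds differ by a factor of order $r+1$ in the term $n\ln(1/\varepsilon)$. Closing this gap remains open, as does the efficient enforcement of (1b) for non-additive couplings such as power flow equations.
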